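# Unbiased Exploration Is Optimal: A Dichotomy for Learning from Disjunctive Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study softmax regression trained on inputs that carry a set of allowed labels. Zombori et al. postulated that a training step should preserve the probability ratios of the allowed labels, and derived the Libra-loss from this postulate. We prove that the resulting method learns under every assumption that makes the problem tractable. Take any open, label-symmetric and mildly nondegenerate assumption on the logits of the target model. Either the Libra update learns every dataset satisfying it, from every initialization, or fitting such datasets is NP-hard, even with a ReLU network of any fixed size. We also prove that the postulate is necessary. Every continuous, symmetric extension of the cross-entropy update that violates it stays at chance level forever on some dataset that the Libra update learns. More generally, we give an exact criterion for when a label disambiguation rule succeeds.

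**Keywords:** partial label learning, disjunctive supervision, loss functions, complexity dichotomy

## 1 Introduction

In *Partial Label Learning* (PLL), each training input comes with a set of labels that contains the true one. Under *Disjunctive Supervision* (DS), every label in the set counts as a correct answer. Both lead to the same training problem: find a model that puts its probability on the allowed labels.

Many methods do this by *disambiguation*. Given the current prediction $p$ and the allowed set $S$, they choose a target distribution $\tau$ on $S$ and take a cross-entropy step towards it. The negative log likelihood (NLL) loss $-\log p(S)$ chooses $\tau_i=p_i/p(S)$.

Zombori et al. (2023) showed that on a single sample this choice gives all the probability to the allowed label that starts ahead. They proposed that updates should be *Probability Ratio Preserving* (PRP) and derived the Libra-loss. With the damping weight used in their experiments, it is also a disambiguation method, with target

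$$\tau_i=p_i+\frac{1-p(S)}{|S|}\qquad(i\in S). \tag{1}$$

Their theorems concern one sample at a time and take ratio preservation as an axiom. That it helps on a whole dataset is supported by experiments only. Moreover, fitting a linear model to label sets is NP-hard in general, so any efficient method needs an assumption. This leaves two questions. Under which assumptions does each method succeed? Could some other method, not necessarily a gradient method, succeed under weaker ones? We answer both for softmax regression.

**Example 1 (Lead and spread).** Suppose there are $m$ labels and an unknown linear teacher. On a given input, sort its logits as $v_{(1)}>v_{(2)}\ge\dots\ge v_{(m)}$. Assume that the lead of the top label always exceeds $\kappa\ge0$ times the spread of the others:

$$v_{(1)}-v_{(2)}>\kappa\,(v_{(2)}-v_{(m)}).$$

Each allowed set contains the top label and has at most $k$ elements, where $2\le k<m$. Otherwise the sets are arbitrary. Our results give the following picture.

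- If $\kappa\ge k-1$, rule (1) learns every such dataset from every initialization.
- If $\kappa<k-1$, fitting such datasets is NP-hard.
- However large $\kappa$ is, the NLL, risk-consistent, meritocratic and uniform losses can each stay at chance level forever.

**Contributions.**

- We attach to each disambiguation rule a cone of logit vectors, its *domain*. Inside the domain the rule converges from every initialization (Theorem 6). Outside it the rule can be trapped permanently (Theorem 7).
- We prove that every symmetric assumption reaching outside the domain of the Libra rule makes fitting NP-hard (Theorem 11). This is our main result.
- We prove that ratio preservation is necessary for covering all tractable assumptions, and that (1) is the only disambiguation rule that covers them (Theorem 12).
- We derive exact thresholds for assumptions that concern only the target function (Corollary 13).

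**Organization.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the results, and Section 5 discusses their limits. The proofs are in Appendices A–D.

## 2 Related work

**Partial Label Learning.** Disambiguation by conditioning goes back to Jin and Ghahramani (2002) and underlies the consistent losses of Feng et al. (2020). Guu et al. (2017) temper it with an exponent $\beta$. Liu and Dietterich (2014) and Hanneke et al. (2026) study statistical learnability. Fotakis et al. (2021) give efficient algorithms when labels are coarsened by a sufficiently informative random partition that is independent of the input. We assume no random model for the label sets.

**Averaging the allowed logits.** Cour et al. (2011) introduced convex losses built on the mean of the allowed logits. The closest positive result is due to Bhattacharjee and Manwani (2020). They prove a perceptron mistake bound under *average linear separability*, which is exactly the domain of the Libra rule. Theorem 6 adapts the perceptron argument, using a logarithmically scaled comparator as in Ji and Telgarsky (2019). Our main contribution lies in the converses, Theorems 7, 11 and 12. For ordinary labels, Brady et al. (1989) showed that gradient descent can fail on data that a perceptron separates.

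**Hardness of fitting.** Beygelzimer et al. (2019) prove that fitting a three-class linear model to weak labels is NP-hard. Khot and Saket (2011) prove that intersections of two halfspaces are hard to learn with any function of constantly many halfspaces. These results assume only realizability, and do not locate the point at which a stronger assumption begins to help. Our reduction uses Smooth Label Cover (Khot, 2002) and the subspace construction of Guruswami et al. (2016) and Briët et al. (2017). It also uses the familiar split between spread-out weight vectors and those with a heavy coordinate (Feldman et al., 2012).

**Dichotomies.** Bodirsky et al. (2012) show that adding a semilinear constraint to linear programming is NP-hard unless the constraint is essentially convex. There the solver must satisfy the given constraint itself. Our learner only has to fit the labels, so ours is a promise problem in the sense of Austrin et al. (2017). Raghavendra (2008) is the model for theorems in which one algorithm is optimal for a whole family of problems.

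## 3 Preliminaries and Problem Statement

Fix $m\ge3$ labels. A dataset is a list of $n$ samples $(x,S)$, where $x\in\mathbb R^d$, $\|x\|\le1$, and $S$ is a nonempty proper subset of $[m]$. Softmax regression with parameters $\theta\in\mathbb R^{m\times d}$ predicts $p=\operatorname{softmax}(\theta x)$. Its error is the DS objective, the probability of producing a disallowed label:

$$\operatorname{err}(\theta)=\frac1n\sum_{(x,S)}\bigl(1-p(S)\bigr).$$

Matrices carry the Frobenius norm. We write $e_j$ for the $j$-th unit vector, $1_S$ for the indicator vector of $S$, and $\bar v_S$ for the mean of a vector $v$ over $S$. Permutations $\sigma$ of $[m]$ act on both vectors and sets.

**Definition 2 (Update rule).** An *update rule* is a map $g(p,S)\in\mathbb R^m$, continuous in the strictly positive probability vector $p$, such that

$$\sum_i g_i(p,S)=0,\qquad g(\sigma p,\sigma S)=\sigma g(p,S),\qquad g(p,\{j\})=p-e_j.$$

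Training with learning rate $\lambda\in(0,1]$ is the iteration

$$\theta_{t+1}=\theta_t-\frac\lambda n\sum_{(x,S)}g\bigl(\operatorname{softmax}(\theta_tx),S\bigr)\,x^\top .$$

We call $g$ a *disambiguation rule* if $g(p,S)=p-\tau(p,S)$ for a probability vector $\tau(p,S)$ supported on $S$.

Update rules include gradient descent on any continuously differentiable, permutation-invariant loss $\mathcal L(p,S)$ that equals cross-entropy on singletons. In that case $g$ is the gradient with respect to the logits. A step on one sample changes its logits by $-\lambda\|x\|^2g$. Hence a rule has the PRP property exactly when $g(p,S)$ is always constant on $S$.

The Libra-loss is $\log(1-p(S))-\frac1{|S|}\sum_{i\in S}\log p_i$. Its logit gradient is $-1/|S|$ on $S$ and $p_j/(1-p(S))$ off $S$. Multiplying this gradient by the damping weight $1-p(S)$ gives the disambiguation rule with target (1). We call it the *Libra rule*.

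**Assumptions on the target.** An assumption specifies which teacher logits may occur together with each allowed set.

**Definition 3 (Promise).** A *promise* $\mathcal C$ is a family of open, possibly empty sets $C_S\subseteq\mathbb R^m$ such that:

- **(P1)** $\max_{i\in S}v_i>\max_{j\notin S}v_j$ for all $v\in C_S$;
- **(P2)** $C_{\sigma S}=\sigma C_S$ for all permutations $\sigma$;
- **(P3)** each nonempty $C_S$ contains a vector $v$ with $v_j\le\bar v_S$ for at least one $j\notin S$.

A dataset *keeps* the promise if some matrix $\theta^*$ has $\theta^*x\in C_S$ for every sample. The promise is *conic* if each $C_S$ is closed under positive scaling and $e_j\in C_{\{j\}}$ for all $j$.

Condition (P1) says that the teacher is right, and (P2) that the names of the labels do not matter. Condition (P3) excludes only the degenerate assumption that every disallowed logit always exceeds the allowed mean. The sets need not be convex or connected.

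**Definition 4 (Learning a promise).** A rule *learns* $\mathcal C$ if $\frac1T\sum_{t<T}\operatorname{err}(\theta_t)\to0$ for every dataset that keeps $\mathcal C$, every $\theta_0$ and every $\lambda\in(0,1]$.

## 4 Optimality of unbiased exploration

We first determine when a given rule learns a promise, and then when any efficient algorithm does.

### 4.1 The Domain of an Update Rule

**Definition 5 (Domain).** The *domain* $\operatorname{Dom}_S(g)$ is the interior of the cone

$$\{v\in\mathbb R^m:\ \langle g(p,S),v\rangle\le0\text{ for all }p\}.$$

**Theorem 6 (Convergence).** *Let $g$ be a disambiguation rule. Suppose that $\|\theta^*\|=1$ and $\theta^*x\in\operatorname{Dom}_S(g)$ for every sample. Then there is $\gamma>0$ such that, for all $\theta_0$, $\lambda\in(0,1]$ and $T\ge1$,*

$$\frac1T\sum_{t<T}\operatorname{err}(\theta_t)\le\frac1T\left(1+\frac{\|\theta_0\|^2}{\lambda}+\frac{4\log(mT)}{\lambda\gamma^2}\right).$$

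*For the Libra rule, $\gamma$ can be taken to be the smallest value of $\bar v_S-\max_{j\notin S}v_j$ over the samples, where $v=\theta^*x$.*

The domain condition may look conservative, since it must hold at every prediction $p$, including those that training might never visit. The next theorem shows that a single violation is enough to defeat a rule.

**Theorem 7 (Trap).** *Let $g$ be any update rule, and let $\mathcal C$ be a conic promise with $C_S\not\subseteq\operatorname{Dom}_S(g)$ for some $S$. For all $\varepsilon,R_0>0$ there is a dataset in dimension $2m$ that keeps $\mathcal C$ and on which*

$$\operatorname{err}(\theta_t)\ge1-\frac1m-\varepsilon\qquad\text{for all }t\ge0,$$

*for every $\lambda\in(0,1]$ and every initialization with $\|\theta_0\|\le R_0$. From some step on, the most likely label is also disallowed on at least this fraction of the samples.*

Domains are cones, so the normalization of $\theta^*$ in Theorem 6 is harmless. The two theorems therefore give an exact criterion.

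**Corollary 8.** *A disambiguation rule $g$ learns a conic promise if and only if $C_S\subseteq\operatorname{Dom}_S(g)$ for all $S$.*

### 4.2 Comparing the Standard Losses

Define the *Libra cone*

$$\Lambda_S=\{v:\ \bar v_S>\max_{j\notin S}v_j\}.$$

**Proposition 9.** *For $|S|\ge2$, the standard rules have the following domains.*

| Rule | Target $\tau_i$ for $i\in S$ | Domain |
|---|---|---|
| NLL, risk-consistent | $p_i/p(S)$ | $\min_{i\in S}v_i>\max_{j\notin S}v_j$ |
| Meritocratic, $0\le\beta<1$ | $p_i^\beta/\sum_{l\in S}p_l^\beta$ | empty |
| Libra | Equation (1) | $\Lambda_S$ |

The risk-consistent loss has half the gradient of the NLL-loss, and $\beta=0$ is the normalized uniform loss.

Thus NLL is guaranteed to work only if the teacher ranks *every* allowed label above every disallowed one, in which case there is no disjunction left to resolve. Tempering the target gives up even this guarantee.

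### 4.3 Hardness Outside the Libra Cone

In the lower bound, the learner may use a much richer model than the teacher.

**Definition 10.** A *$q$-halfspace classifier* is a map $\mathbb R^d\to[m]$ whose value depends only on the signs, in $\{-,0,+\}$, of $q$ affine functions. It *errs* on $(x,S)$ if its value at $x$ is not in $S$.

The most likely label of a softmax regression, with ties broken in a fixed order, is such a classifier with $q=\binom m2$. The same holds for a ReLU network of any depth with $N$ hidden units, with $q=2^N(N+m^2)$. To see this, take all pre-activations and logit differences under each activation pattern.

**Theorem 11 (Dichotomy).** *Let $\mathcal C$ be any promise.*

*(a) If $C_S\subseteq\Lambda_S$ for all $S$, the Libra rule learns $\mathcal C$, at the rate in Theorem 6. A linear classifier that errs on no sample can be found in polynomial time.*

*(b) Otherwise, for every $q$ there is $\varepsilon>0$ such that it is NP-hard to distinguish datasets that keep $\mathcal C$ from datasets on which every $q$-halfspace classifier errs on at least an $\varepsilon$ fraction of the samples.*

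*Proof sketch.* If the promise leaves the Libra cone, symmetry produces a point in the convex hulls of several sets $C_{S_i}$ whose label sets $S_i$ have no common element. We build inputs from many blocks, each drawn from $C_{S_i}$. A teacher that reads one block keeps the promise. An affine function whose weight is spread over many blocks sees only averages, so it cannot tell the sets $S_i$ apart. An accurate classifier must therefore single out a few blocks, and those blocks solve a Label Cover instance. The full proof is in Appendix C. ∎

The hardness does not come from exponentially small margins. In the reduction, the teacher has norm $O(\sqrt n)$ and its logits lie in a fixed finite set. On datasets of this kind in case (a), we have $\gamma=\Omega(n^{-1/2})$. With $\lambda=1$ and $\theta_0=0$, the Libra rule then reaches error below $1/(mn)$ within $O(n^2\log n)$ steps. At that point its most likely label is allowed on every sample.

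### 4.4 Necessity of the PRP Property

Call an update rule *universal* if it learns every promise in case (a). If $\mathrm P\ne\mathrm{NP}$, these are exactly the promises under which a linear classifier can be fitted in polynomial time.

**Theorem 12 (Uniqueness).** *Every universal update rule has the PRP property. The Libra rule is the only universal disambiguation rule.*

Zombori et al. proved that every symmetric PRP loss depending only on the allowed probabilities is a function of the Libra-loss and $|S|$. For extensions of cross-entropy, Theorem 12 derives their PRP hypothesis from the requirement that the loss should learn whenever efficient fitting is possible.

### 4.5 Assumptions on the Target Alone

One often wants to assume nothing about how the extra labels are chosen. Let $Z\subseteq\mathbb R^m$ be an open, permutation-invariant set of vectors, each with a unique largest entry. For $2\le k<m$, put $C_S=\{v\in Z:\arg\max v\in S\}$ if $|S|\le k$, and $C_S=\emptyset$ otherwise.

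**Corollary 13.** *This family is a promise. It falls under case (a) of Theorem 11 if and only if every $v\in Z$ satisfies*

$$v_{(1)}-v_{(2)}>\sum_{i=m-k+2}^{m}\bigl(v_{(2)}-v_{(i)}\bigr). \tag{2}$$

*In particular:*

1. *In Example 1, case (a) holds exactly when $\kappa\ge k-1$.*
2. *If $Z=\{v:\|v-e_y\|_\infty<\eta\text{ for some }y\}$ with $0<\eta\le\frac12$, case (a) holds exactly when $\eta\le\frac1{2k}$.*
3. *If $Z$ is closed under positive scaling and contains $e_1$, neither the NLL rule nor a meritocratic rule with $\beta<1$ learns the promise.*

## 5 Conclusion

For softmax regression, unbiased exploration reaches the exact boundary of tractability over all promises, and no update rule that distorts probability ratios does. We close with the limits of these results.

**Growing models.** The hardness theorem covers networks with a fixed number of units, and some restriction of this kind is needed. Take item 2 of Corollary 13 with $\eta<\frac12$. A fixed polynomial applied to each teacher logit brings the error below $\frac1{2k}$, so the Libra rule succeeds on polynomial features. We have not analyzed learned features or autoregressive models.

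**Other optimizers.** The trap theorem concerns full-batch training with continuous, memoryless rules, and its dataset depends on the initialization radius. The hardness theorem applies to every optimizer.

**Random label sets.** Our statements are worst-case over the label sets. A known random model for the extra labels is a different kind of assumption, and other methods can exploit it.

## Appendix A. The Convergence Theorem

*Proof of Theorem 6.* For $g=p-\tau$, put $w=\frac12\|g\|_1=\sum_{j:g_j>0}g_j$. Since $g_j=p_j$ off $S$, we have $1-p(S)\le w$.

We first find $\gamma>0$ such that, for every sample and every $p$,

$$\langle g(p,S),\theta^*x\rangle\le-\gamma w. \tag{3}$$

The domains are open and the dataset is finite. So for some $\rho>0$, each vector $v=\theta^*x$ stays in its domain when its entries change by at most $\rho$. Then $\langle g,v+\rho\operatorname{sign}(g)\rangle\le0$, which is (3) with $\gamma=2\rho$.

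For the Libra rule, $w=1-p(S)$ and

$$g(p,S)=(1-p(S))\Bigl(p(\cdot\mid S^c)-\tfrac1{|S|}1_S\Bigr). \tag{4}$$

Hence (3) holds with the value of $\gamma$ stated in the theorem.

Let $L=\log(mT)\ge1$ and $u=2L\theta^*/\gamma$. Fix a step $t$ and a sample, and let $p=\operatorname{softmax}(\theta_tx)$. The entries of $g$ sum to zero, so $\langle g,\theta_tx\rangle=\sum_jg_j\log p_j$. Terms with $g_j\le0$ are nonnegative, and the others have $p_j\ge g_j$. Also $s\log s\ge-(L-1)s-e^{-L}$ for all $s>0$. Therefore

$$\langle g,\theta_tx\rangle\ge\sum_{j:g_j>0}g_j\log g_j\ge-(L-1)w-\frac1T .$$

Together with (3) and $|g_j|\le1$, this gives

$$\langle gx^\top,\theta_t-u\rangle\ge(L+1)w-\frac1T,\qquad\|gx^\top\|^2\le\|g\|_1=2w.$$

Let $\bar w_t$ be the mean of $w$ over the samples at step $t$. By convexity of the squared norm and $\lambda\le1$,

$$\begin{aligned}\|\theta_{t+1}-u\|^2&\le\|\theta_t-u\|^2-2\lambda\Bigl((L+1)\bar w_t-\frac1T\Bigr)+2\lambda^2\bar w_t\\&\le\|\theta_t-u\|^2-2\lambda\Bigl(L\bar w_t-\frac1T\Bigr).\end{aligned}$$

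Summing over $t<T$ yields

$$L\sum_{t<T}\bar w_t\le1+\frac{\|\theta_0-u\|^2}{2\lambda}\le1+\frac{\|\theta_0\|^2}{\lambda}+\frac{4L^2}{\lambda\gamma^2}.$$

Divide by $LT$, and use $L\ge1$ and $\operatorname{err}(\theta_t)\le\bar w_t$. ∎

## Appendix B. The Trap Theorem

*Proof of Theorem 7.* The set $C_S$ is open and is not contained in the interior of the cone in Definition 5. So it is not contained in that cone either. Hence there are $v\in C_S$ and $p^0=\operatorname{softmax}(z^0)$ with

$$\langle g^0,v\rangle>0,\qquad\text{where } g^0=g(p^0,S).$$

We use fully labelled samples to steer the model to the prediction $p^0$. There the ambiguous samples push it away from the teacher.

**1. The dataset.** Let $J=I-\frac1m\mathbf 1\mathbf 1^\top$. Choose a rational $Q<1$ with $\frac1m<Q\le\frac1m+\frac\varepsilon2$. Put $a_{ii}=Q$ and $a_{ij}=\frac{1-Q}{m-1}$ for $j\ne i$. Then $(a_{ij})_j=\operatorname{softmax}(\alpha e_i)$ for some $\alpha>0$. Set $A^0=\alpha J$.

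Inputs lie in $\mathbb R^m\times\mathbb R^m$, and we write $\theta=(A,B)$ accordingly. For positive integers $M,K$ chosen below, take these weighted samples.

| Type | Input | Allowed set | Weight |
|---|---|---|---|
| Anchor, for $i,j\in[m]$ | $(e_i,\ e_j/K^2)$ | $\{j\}$ | $Ka_{ij}$ |
| Blocker, for each permutation $\sigma$ | $(\sigma z^0/\alpha,\ \sigma v)$ | $\sigma S$ | $1$ |
| Wall, for $j\in[m]$ | $(0,\ Me_j)$ | $\{j\}$ | $1/M$ |

The promise is conic, so the teacher $(0,I)$ keeps it. The weights are rational and can be realized by repeating samples.

Let $G(\theta)=(G_A,G_B)$ be the weighted sum of the terms $gx^\top$. We first study the iteration $\theta\leftarrow\theta-hG(\theta)$ for small $h>0$, and normalize the inputs in Step 6. The predictions depend only on $J\theta$, and $JG=G$. Replacing $\theta$ by $J\theta$ does not increase its norm, so we may assume that all columns of $A$ and $B$ sum to zero.

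**2. The update pushes $B$ inwards.** At $(A^0,0)$, the blockers contribute $\sum_\sigma(\sigma g^0)(\sigma v)^\top$ to $G_B$. This matrix commutes with all permutation matrices and has zero column sums, so it is a multiple of $J$. Its trace is $m!\,\langle g^0,v\rangle>0$. Rescale $v$ so that the matrix equals $J$.

By continuity, we can choose $0<r\le\min(1,\alpha/3)$ so that the blockers' contribution is within $\frac1{4m}$ of $J$ throughout

$$\mathcal T=\{(A,B):\ \|A-A^0\|\le r,\ \|B\|\le r\}.$$

On $\mathcal T$, its inner product with $B$ is therefore at least $\operatorname{tr}B-\frac{\|B\|}{4m}$.

Let $b_j=Be_j$. The inner product of the walls' contribution with $B$ is

$$\sum_j\langle\operatorname{softmax}(Mb_j),b_j\rangle-\operatorname{tr}B.$$

For any $y\in\mathbb R^m$, the quantity $\langle\operatorname{softmax}(y),y\rangle$ equals $\log\sum_ie^{y_i}$ minus the entropy of $\operatorname{softmax}(y)$. So it is at least $\max_iy_i-\log m$. A vector $b$ with zero sum has $\max_ib_i\ge\|b\|_1/(2m)$. Hence the walls give at least

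$$\frac{\|B\|}{2m}-\frac{m\log m}M-\operatorname{tr}B.$$

The anchors' contribution to $G_B$ has norm at most $2m/K$. Fix $M$ with $\frac{m\log m}M\le\frac r{32m}$, and require $\frac{2m}K\le\frac r{32m}$. When the three contributions are added, the traces cancel, and we get

$$\langle G_B,B\rangle\ge\frac r{16m}\qquad\text{on }\mathcal T\text{, whenever }\|B\|\ge r/2. \tag{5}$$

**3. The update pushes $A$ towards $A^0$.** Let $\rho=\|A^0\|+1$ and

$$\Omega=\{(A,B):\ \|A-A^0\|\le\rho,\ \|B\|\le r\}\supseteq\mathcal T.$$

On $\Omega$ we have $\|G_B\|\le c_1$, for a constant $c_1$ independent of $K$. As $K\to\infty$, uniformly on $\Omega$,

$$\frac1K\langle G_A,A-A^0\rangle\ \longrightarrow\ \sum_i\bigl\langle\operatorname{softmax}(Ae_i)-\operatorname{softmax}(A^0e_i),\ Ae_i-A^0e_i\bigr\rangle.$$

The limit is positive for $A\ne A^0$, because log-sum-exp is strictly convex on vectors with zero sum. By compactness there is $c_2>0$ such that, for all large $K$,

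$$\langle G_A,A-A^0\rangle\ge c_2K\qquad\text{on }\Omega\text{, whenever }\|A-A^0\|\ge r/2. \tag{6}$$

Fix $K$ so large that (5) and (6) hold and

$$\frac{c_1\rho^2}{c_2K}\le\frac r4,\qquad Qe^{2/K^2}+\frac{m!+m}{Km}\le\frac1m+\varepsilon. \tag{7}$$

**4. The iterates enter $\mathcal T$ and stay there.** Let $\Gamma=\max_\Omega\|G\|$. Suppose that $\|\theta_0\|\le r/4$ and

$$h\Gamma\le\frac r2,\qquad h\Gamma^2\le\min\Bigl(c_2K,\frac r{16m}\Bigr). \tag{8}$$

Then $\theta_0\in\Omega$. Consider a step from a point of $\Omega$ with $\|A-A^0\|\ge r/2$. By (6) and (8), it lowers $\|A-A^0\|^2$ by at least $hc_2K$. It moves $B$ by at most $hc_1$.

An initial run of such steps therefore has length at most $\rho^2/(hc_2K)$. By (7), it moves $B$ by at most $r/4$ in total. So the iterates remain in $\Omega$ during this run and then lie in $\mathcal T$.

The set $\mathcal T$ is invariant. If $\|A-A^0\|\ge r/2$, a step decreases this distance. Otherwise a step of length at most $r/2$ leaves it at most $r$. The same argument, with (5) in place of (6), applies to $\|B\|$. In particular, $\|B_t\|\le1$ for all $t$.

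**5. The error stays large.** Since $\|B\|\le1$, the model gives the allowed label of anchor $(i,j)$ probability at most $e^{2/K^2}\operatorname{softmax}(Ae_i)_j$. As $a_{ij}\le Q$, the weighted mean of these probabilities over the anchors is at most $Qe^{2/K^2}$.

The anchors have total weight $Km$, and the other samples have total weight at most $m!+m$. By (7), the error is at least $1-\frac1m-\varepsilon$ at every step.

On $\mathcal T$, the logits of anchor $(i,j)$ are within Euclidean distance $2r$ of $\alpha Je_i$, and $2\sqrt2\,r<\alpha$. The most likely label is therefore $i$. It is allowed on only a $Q$ fraction of the anchor weight, so (7) also gives the last claim of the theorem.

**6. Normalization.** Multiply all inputs by $s>0$. The promise is still kept. If $\theta_t$ are the training iterates on the scaled data, then $s\theta_t$ follows the iteration above with $h=\lambda s^2/W$, where $W$ is the total weight. Choose $s$ so small that all inputs have norm at most $1$, that $sR_0\le r/4$, and that (8) holds for every $\lambda\le1$. ∎

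## Appendix C. The Dichotomy Theorem

*Proof of Theorem 11(a).* By (4), the domain of the Libra rule is $\Lambda_S$ for every $S$, so Theorem 6 applies. The inequalities $\overline{(\theta x)}_S-(\theta x)_j\ge1$, over all samples and all $j\notin S$, form a feasible linear program. Any solution gives a classifier that errs on no sample. ∎

For part (b) we need two lemmas and one published result.

**Lemma 14.** *Suppose $C_S\not\subseteq\Lambda_S$ for some $S$. Then there are label sets $S_1,\dots,S_s$ with empty intersection, finite sets $F_i\subseteq C_{S_i}\cap\mathbb Q^m$, a point $c$ and a number $\rho>0$ such that*

$$c+[-\rho,\rho]^m\subseteq\operatorname{conv}F_i\qquad\text{for all }i.$$

*Proof.* There are $v\in C_S$ and $j\notin S$ with $v_j\ge\bar v_S$. By (P3) and (P2), there is $v'\in C_S$ with $v'_j\le\bar v'_S$ for the same $j$. So some convex combination $c'$ of $v$ and $v'$ has $c'_j=\bar c'_S$. Average $c'$ over all permutations of $S$. By (P2), the result $c$ lies in $\operatorname{conv}C_S$, and it is constant on $U=S\cup\{j\}$.

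For $i\in S$, the transposition of $i$ and $j$ fixes $c$ and maps $S$ to $U\setminus\{i\}$. Hence $c\in\operatorname{conv}C_{U\setminus\{i\}}$ for every $i\in U$. The sets $U\setminus\{i\}$ have empty intersection, and we take them as $S_1,\dots,S_s$.

Convex hulls of open sets are open, so all these hulls contain a cube $c+[-2\rho,2\rho]^m$. For each $i$, finitely many points of $C_{S_i}$ have this cube in their convex hull. Move each of them by at most $\rho$ in every coordinate to a rational point of $C_{S_i}$, and call the resulting set $F_i$. Then for every vector $w$,

$$\max_{f\in F_i}\langle w,f\rangle\ge\langle w,c\rangle+2\rho\|w\|_1-\rho\|w\|_1.$$

By the separation theorem, $\operatorname{conv}F_i$ contains $c+[-\rho,\rho]^m$. ∎

Fix these objects and the number $q$. Let $\Delta\ge\rho$ bound the absolute values of all entries of points of the $F_i$, and set

$$\delta=\frac{\rho^2}{8q^5\Delta^2}.$$

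Call a vector $w=(w_1,\dots,w_R)\in(\mathbb R^m)^R$ *heavy* if $\|w_r\|_1>\delta\|w\|_1$ for some $r$. Note that $\delta$ does not depend on $R$.

**Lemma 15.** *Let $\ell_1,\dots,\ell_q$ be affine functions on $(\mathbb R^m)^R$, none of whose weight vectors is heavy. Then there are points $x^i\in F_i^R$, for $i\in[s]$, such that the sign of each $\ell_a(x^i)$ does not depend on $i$.*

*Proof.* We may ignore constant functions. Let $w^a$ be the weight vector of $\ell_a$, and let $N_a=\|w^a\|_1>0$.

We first find a point of the cube far from all the hyperplanes. This is a weak relative of the plank theorem of Bang (1951). Take independent $t_a$, uniform on $[-1,1]$, and put

$$y=(c,\dots,c)+\frac\rho q\sum_at_a\operatorname{sign}(w^a).$$

Every block $y_r$ lies in $c+[-\rho,\rho]^m$. Given all the variables other than $t_a$, the value $\ell_a(y)$ is uniform on an interval of length $2\rho N_a/q$. So $|\ell_a(y)|\le\rho N_a/(2q^2)$ has probability at most $1/(2q)$. By a union bound we can fix $y$ with

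$$|\ell_a(y)|>\frac{\rho N_a}{2q^2}\qquad\text{for all }a.$$

Now fix $i$. By Lemma 14, we can draw independent blocks $x_r\in F_i$ with $\mathbb Ex_r=y_r$. Then $\mathbb E\ell_a(x)=\ell_a(y)$, and

$$\operatorname{Var}\ell_a(x)\le\Delta^2\sum_r\|w^a_r\|_1^2\le\Delta^2\delta N_a^2.$$

By Chebyshev's inequality, $\ell_a(x)$ and $\ell_a(y)$ have different signs with probability at most $4q^4\Delta^2\delta/\rho^2=1/(2q)$. So some outcome $x^i$ has the same signs as $y$ for all $a$. ∎

A *Label Cover* instance consists of a regular graph $(V,E)$ and maps $\pi_{e,u}:[R]\to[R']$, one for each edge $e$ and endpoint $u$. A labelling $\phi:V\to[R]$ *satisfies* $e=\{u,u'\}$ if $\pi_{e,u}(\phi(u))=\pi_{e,u'}(\phi(u'))$.

**Fact 16** (Guruswami et al., 2016; see Theorem 2.1 in the arXiv version of Briët et al., 2017). *For all $\zeta,\xi>0$ there are $R,R'$ such that it is NP-hard to distinguish instances in which some labelling satisfies every edge from instances in which every labelling satisfies less than a $\zeta$ fraction of the edges. This holds for instances with the following two properties.*

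- *Smoothness: for every vertex $u$ and all $r\ne r'$, a uniformly random edge $e$ at $u$ has $\pi_{e,u}(r)=\pi_{e,u}(r')$ with probability at most $\xi$.*
- *Weak expansion: any $\nu$ fraction of the vertices spans at least a $\nu^2/2$ fraction of the edges.*

*Proof of Theorem 11(b).* Apply Fact 16 with

$$\xi=\frac{\delta^2}{320q^2},\qquad\zeta=\frac{\xi^2}{16q^2}.$$

**1. The reduction.** Work in $(\mathbb R^m)^{V\times[R]}$. Let $H$ be the subspace of vectors $w$ such that

$$\sum_{r:\ \pi_{e,u}(r)=l}w_{u,r}=\sum_{r:\ \pi_{e,u'}(r)=l}w_{u',r}\qquad\text{for all }e=\{u,u'\}\in E,\ l\in[R']. \tag{9}$$

Let $P$ be the orthogonal projection onto $H$. It is rational and computable in polynomial time.

For $u\in V$ and $x\in F_i^R$, let $x^{(u)}$ have the blocks of $x$ at vertex $u$ and zeros elsewhere. The dataset consists of the samples

$$\bigl(Px^{(u)},\ S_i\bigr)\qquad\text{for all }u\in V,\ i\in[s],\ x\in F_i^R.$$

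Each vertex has $n_0=\sum_i|F_i|^R$ samples, which is a constant. The inputs have bounded norm. Dividing them by a constant puts them in the unit ball and affects neither case of the theorem, so we omit this factor. Set $\varepsilon=1/(2n_0)$.

**2. Satisfiable instances keep the promise.** Suppose $\phi$ satisfies every edge, and define $\theta^*y=\sum_uy_{u,\phi(u)}$. Every row of $\theta^*$ satisfies (9), so $\theta^*P=\theta^*$. Therefore

$$\theta^*Px^{(u)}=x_{\phi(u)}\in F_i\subseteq C_{S_i}.$$

Also $\|\theta^*\|=\sqrt{m|V|}=O(\sqrt n)$.

**3. An accurate classifier is heavy at many vertices.** Suppose a $q$-halfspace classifier errs on less than an $\varepsilon$ fraction of the samples. We will construct a labelling that satisfies at least a $\zeta$ fraction of the edges.

All inputs lie in $H$, so we may project the classifier's weight vectors $w^1,\dots,w^q$ onto $H$. Each of its affine functions then takes the same value at $Px^{(u)}$ as at $x^{(u)}$.

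At least half of the vertices have no erroneous sample. At such a vertex $u$, some restriction $w^a_u\in(\mathbb R^m)^R$ is heavy. Otherwise Lemma 15 would give samples with allowed sets $S_1,\dots,S_s$ that all receive the same label, although these sets have empty intersection.

Hence a single vector $w=w^a\in H$ is heavy on a set $V'$ of at least $|V|/(2q)$ vertices. By weak expansion, $V'$ spans at least a $1/(8q^2)$ fraction of the edges.

**4. Few edges are bad.** For $u\in V'$, put $N_u=\|w_u\|_1>0$, and define a probability distribution on $[R]$ by $\mu_u(r)=\|w_{u,r}\|_1/N_u$. Fix $r_u$ with $\mu_u(r_u)>\delta$. The list $L_u=\{r:\mu_u(r)\ge\xi\}$ contains $r_u$ and has at most $1/\xi$ elements.

Call an edge $e$ at $u$ *bad for $u$* if either of the following holds.

- (i) The indices $r\ne r_u$ with $\pi_{e,u}(r)=\pi_{e,u}(r_u)$ have total $\mu_u$-mass at least $\delta/2$.
- (ii) Some fibre of $\pi_{e,u}$ has $\mu_u$-mass at least $\delta/2$ outside $L_u$.

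Choose a uniformly random edge at $u$. By smoothness and Markov's inequality, (i) has probability at most $2\xi/\delta$. For (ii), smoothness gives

$$\mathbb E\sum_l\mu_u\bigl(\pi_{e,u}^{-1}(l)\setminus L_u\bigr)^2\le\sum_{r\notin L_u}\mu_u(r)^2+\xi\le2\xi.$$

So (ii) has probability at most $8\xi/\delta^2$. Summing over the vertices of $V'$, the fraction of edges that are bad for an endpoint is at most $20\xi/\delta^2=1/(16q^2)$. Thus at least a $1/(16q^2)$ fraction of all edges lie inside $V'$ and are bad for neither endpoint.

**5. Decoding.** Let $e=\{u,u'\}$ be such an edge, with $N_u\ge N_{u'}$, and put $l=\pi_{e,u}(r_u)$. Since (i) fails at $u$, the left side of (9) has $\ell_1$-norm greater than $\delta N_u/2\ge\delta N_{u'}/2$.

By (9), the fibre $\pi_{e,u'}^{-1}(l)$ then has $\mu_{u'}$-mass greater than $\delta/2$. Since (ii) fails at $u'$, this fibre meets $L_{u'}$.

Label each $u\in V'$ independently and uniformly from $L_u$, and label the other vertices arbitrarily. Each edge considered above is satisfied with probability at least $\xi^2$. So some labelling satisfies at least a $\xi^2/(16q^2)=\zeta$ fraction of the edges. This is impossible in the second case of Fact 16, which completes the proof. ∎

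## Appendix D. Domains, Uniqueness and Thresholds

*Proof of Proposition 9.* The NLL rule has

$$g=(1-p(S))\bigl(p(\cdot\mid S^c)-p(\cdot\mid S)\bigr).$$

The two conditional distributions can be chosen independently of each other. So $\langle g,v\rangle\le0$ for all $p$ exactly when $\min_{i\in S}v_i\ge\max_{j\notin S}v_j$. By (4), the corresponding condition for the Libra rule is $\bar v_S\ge\max_{j\notin S}v_j$. Taking interiors gives the first and last rows of the table.

For a meritocratic rule, let $v$ be nonconstant on $S$. Then $\varphi(s)=\log\sum_{i\in S}e^{sv_i}$ is strictly convex. Choose $p_i$ proportional to $e^{v_i}$ on $S$, and let $p(S)\to1$. We get

$$\langle g,v\rangle\to\varphi'(1)-\varphi'(\beta)>0.$$

So the cone in Definition 5 contains only vectors that are constant on $S$, and its interior is empty. ∎

*Proof of Theorem 12.* The family $(\Lambda_S)$ is a conic promise in case (a). Suppose $g$ lacks the PRP property, so that $g_a(p,S)>g_b(p,S)$ for some $p$, $S$ and $a,b\in S$. The vector $v=1_S+s(e_a-e_b)$ lies in $\Lambda_S$ for every $s$, and $\langle g(p,S),v\rangle>0$ for large $s$. By Theorem 7, $g$ does not learn this promise.

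If a disambiguation rule has the PRP property, the numbers $\tau_i-p_i$ for $i\in S$ are equal and sum to $1-p(S)$. This is (1). Conversely, the Libra rule is universal by Theorem 11(a). ∎

*Proof of Corollary 13.* Openness, (P1) and (P2) are immediate. For (P3), permute a vector of $Z$ so that its largest entries lie on $S$.

Fix $v\in Z$. Among the sets $S$ of size $l\le k$ that contain its top label, $\bar v_S-\max_{j\notin S}v_j$ is smallest when the other elements of $S$ carry the $l-1$ smallest entries. Multiplied by $l$, this smallest value is

$$v_{(1)}-v_{(2)}-\sum_{i=m-l+2}^m\bigl(v_{(2)}-v_{(i)}\bigr).$$

This expression does not increase with $l$, which gives (2).

For item 1, $\kappa\ge k-1$ implies (2). If $\kappa<k-1$, the vector $(k-1,0,-1,\dots,-1)$ lies in $Z$ and violates (2).

For item 2, the left side of (2) exceeds $1-2\eta$ and the right side is below $2\eta(k-1)$. So (2) holds if $\eta\le\frac1{2k}$. Otherwise the vector $\bigl(1-\frac1{2k},\frac1{2k},-\frac1{2k},\dots,-\frac1{2k}\bigr)$ lies in $Z$ and violates (2).

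For item 3, the promise is conic, and $e_1+se_3\in C_{\{1,2\}}$ for small $s>0$. By Proposition 9, this vector lies outside the domains of the rules in question, so Theorem 7 applies. ∎

## References

P. Austrin, V. Guruswami and J. Håstad. $(2+\varepsilon)$-Sat is NP-hard. *SIAM Journal on Computing*, 46(5), 2017.

T. Bang. A solution of the "plank problem". *Proceedings of the American Mathematical Society*, 2, 1951.

A. Beygelzimer, D. Pál, B. Szörényi, D. Thiruvenkatachari, C.-Y. Wei and C. Zhang. Bandit multiclass linear classification: efficient algorithms for the separable case. *ICML*, 2019.

R. Bhattacharjee and N. Manwani. Online algorithms for multiclass classification using partial labels. *PAKDD*, 2020. arXiv:1912.11367.

M. Bodirsky, P. Jonsson and T. von Oertzen. Essential convexity and complexity of semi-algebraic constraints. *Logical Methods in Computer Science*, 8(4), 2012.

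M. Brady, R. Raghavan and J. Slawny. Back propagation fails to separate where perceptrons succeed. *IEEE Transactions on Circuits and Systems*, 36(5), 1989.

J. Briët, O. Regev and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017. arXiv:1412.4413.

T. Cour, B. Sapp and B. Taskar. Learning from partial labels. *JMLR*, 12, 2011.

V. Feldman, V. Guruswami, P. Raghavendra and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM Journal on Computing*, 41(6), 2012.

L. Feng, J. Lv, B. Han, M. Xu, G. Niu, X. Geng, B. An and M. Sugiyama. Provably consistent partial-label learning. *NeurIPS*, 2020.

D. Fotakis, A. Kalavasis, V. Kontonis and C. Tzamos. Efficient algorithms for learning from coarse labels. *COLT*, 2021.

V. Guruswami, P. Raghavendra, R. Saket and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12(1), 2016.

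K. Guu, P. Pasupat, E. Z. Liu and P. Liang. From language to programs: bridging reinforcement learning and maximum marginal likelihood. *ACL*, 2017.

S. Hanneke, F. Mansouri, A. F. Pour, A. Shaeiri and K. Wang. PAC learning with multiple correct answers. arXiv:2611.05133, 2026.

Z. Ji and M. Telgarsky. The implicit bias of gradient descent on nonseparable data. *COLT*, 2019.

R. Jin and Z. Ghahramani. Learning with multiple labels. *NIPS*, 2002.

S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*, 2002.

S. Khot and R. Saket. On the hardness of learning intersections of two halfspaces. *Journal of Computer and System Sciences*, 77(1), 2011.

L.-P. Liu and T. Dietterich. Learnability of the superset label learning problem. *ICML*, 2014.

P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? *STOC*, 2008.

Z. Zombori, A. Rissaki, K. Szabó, W. Gatterbauer and M. Benedikt. Towards unbiased exploration in partial label learning. arXiv:2307.00465, 2023.
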